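# The Equivalent Adversary: Probabilistic Robustness Without Distributional Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic robustness asks a classifier to withstand most perturbations of each input. For Gaussian data in high dimensions, this costs only as much as defending against an adversary whose budget is a vanishing fraction of the noise. We ask what it costs for arbitrary data: what is the smallest radius $r^\star$ at which the optimal adversarial risk bounds the optimal probabilistically robust risk on every distribution? For uniform noise on $[-\epsilon,\epsilon]^d$ and an $\ell_p$ adversary with $1\le p\le2$, we prove that $r^\star=(\frac12+o(1))\,\epsilon d^{1/p}$ at every tolerance below $1/2$ that is not exponentially small. Against an $\ell_\infty$ adversary, the relaxation saves almost nothing. For uniform noise on a Euclidean ball of radius $\epsilon$, we show that $0.536\,\epsilon\le r^\star\le(1/\sqrt2+o(1))\,\epsilon$, and that $r^\star$ controls the density of sphere packings. In both Euclidean results, the equivalent adversary can reach only an exponentially small fraction of the random perturbations.

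## 1 Introduction

Robey, Chamon, Pappas and Hassani (2022) introduced probabilistic robustness as a remedy for the conservatism of adversarial training. In their framework, a classifier may fail on a proportion $\rho$ of the perturbations of each instance. For a mixture of two Gaussians under noise of radius $\epsilon$, they show that this amounts to facing an adversary of radius about $\epsilon\,\Phi^{-1}(1-\rho)/\sqrt d$. The trade-off with accuracy therefore disappears as $d$ grows.

Their calculation gives an exchange rate between random and adversarial perturbations for one distribution. In this paper, we ask for the exchange rate that is valid for all distributions. Equivalently, we ask how far apart two arbitrary classes must be before some classifier can tell them apart under noise. We study both perturbation models of Robey et al.: the cube of their experiments and the ball of their theory. Our contributions are as follows.

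- **A sharp constant for the cube.** Against an $\ell_p$ adversary with $1\le p\le 2$, the equivalent radius is asymptotically half the distance from the center of the cube to a corner.
- **(Almost) no gain in $\ell_\infty$.** Against an $\ell_\infty$ adversary, it is $\epsilon(1-\Theta(\rho/d))$ for $\rho\le1/4$.
- **A universal gain for the ball.** Adversarial robustness at radius $(1/\sqrt2+o(1))\epsilon$ can always be converted into probabilistic robustness at radius $\epsilon$. Radius $0.536\,\epsilon$ is not enough.
- **A sharp constant for regression.** We find the asymptotic minimax error for predicting an arbitrary Lipschitz function under cube noise.

## 2 Two notions of robustness

Let $\mathfrak D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$. Let $\Delta$ be either the cube $[-\epsilon,\epsilon]^d$ or the Euclidean ball of radius $\epsilon$, and let $\delta$ be uniform on $\Delta$, with density $k$. For $\rho\in(0,1/2)$ and $r>0$, the probabilistically robust and adversarial risks are

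$$
\mathrm{PR}(h;\rho)=\mathbb P_{(x,y)}\big[\mathbb P_\delta[h(x+\delta)\ne y]>\rho\big],
$$

$$
\mathrm{AR}_p(h;r)=\mathbb P_{(x,y)}\big[\exists v:\ \|v\|_p<r,\ h(x+v)\neq y\big].
$$

We write $\mathrm{PR}^\star(\rho)$ and $\mathrm{AR}^\star_p(r)$ for their infima over Borel classifiers. Throughout, $C$ denotes an absolute constant that may change from line to line.

**The elementary comparison.** If $\mathbb P[\|\delta\|_p<r]\ge1-\rho$, then

$$
\mathrm{PR}(h;\rho)\le \mathrm{AR}_p(h;r)\quad\text{for every }h. \tag{2.1}
$$

For $p=2$ and fixed $\rho$, this requires $r\approx\epsilon$ for the ball and $r\approx\epsilon\sqrt{d/3}$ for the cube. We know of no better distribution-free comparison in the literature. Any improvement must change the classifier, since $h$ could be wrong everywhere outside the adversary's ball.

**Beyond the elementary comparison.** The $\sqrt d$ gap between random and adversarial noise for linear classifiers goes back to Fawzi et al. (2018). Guigues et al. (2017) treat tests between separated convex sets. For unrestricted classifiers, Yang et al. (2020) observe that separated classes admit adversarially robust classifiers, and Bungert et al. (2023) study existence of minimizers and the limit $\rho\to0$ for probabilistic robustness and its relaxations. Gao et al. (2020) and Pal and Sulam (2023) analyze the accuracy of particular noise-trained and smoothed classifiers. Raman et al. (2023) address learnability. These works do not determine the separation that arbitrary classes require.

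## 3 The equivalent adversarial radius

**Definition 3.1.** The *equivalent adversarial radius* is

$$
r_p^\star=\inf\big\{r>0:\ \mathrm{PR}^\star(\rho)\le\mathrm{AR}_p^\star(r)\ \text{ for every }\mathfrak D\big\}.
$$

By monotonicity, the inequality holds for all $r>r_p^\star$.

To compute $r_p^\star$, we pass to a testing problem. Call $A,B\subset\mathbb R^d$ *$\rho$-separable* if some Borel classifier errs under noise with probability at most $\rho$ at every point of $A$, labeled $+1$, and of $B$, labeled $-1$. Define the *overlap* of two probability measures by

$$
\omega(\mu,\nu)=\int\min(\mu*k,\ \nu*k).
$$

Let $\omega_p(r)$ be its supremum over finitely supported $\mu,\nu$ whose supports are at $\ell_p$ distance at least $2r$. The next statement is a form of the Kraft–Le Cam minimax principle (Le Cam, 1986).

**Proposition 3.2.**

1. *If $\omega_p(r)<\rho$, then any two sets at $\ell_p$ distance at least $2r$ are $\rho$-separable, and $r_p^\star\le r$.*
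2. *If $\omega_p(r)>2\rho$, then two finite sets at $\ell_p$ distance at least $2r$ fail to be $\rho$-separable, and $r_p^\star\ge r$.*

All proofs are given in the appendices.

## 4 Distribution-free properties of probabilistic robustness

### 4.1 Perturbations drawn from a cube

**Theorem 4.1.** *Let $\Delta=[-\epsilon,\epsilon]^d$. For all $d$, all $p\in[1,2]$ and all $\rho\in(0,1/2)$,*

$$
\frac{\epsilon\, d^{1/p}}2\ \le\ r_p^\star\ \le\ \frac{\epsilon\, d^{1/p}}2\left(1+C\Big(\frac{\log(1/\rho)}{d}\Big)^{1/9}\right).
$$

We draw three conclusions, taking $p=2$.

First, adversarial robustness protects against noise that the adversary could not have produced. A typical perturbation has length $0.577\,\epsilon\sqrt d$, and only an exponentially small fraction are shorter than $0.51\,\epsilon\sqrt d$. Even so, in high dimensions, any classifier can be replaced by one that is probabilistically robust wherever the original was adversarially robust at radius $0.51\,\epsilon\sqrt d$.

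Second, the benefit of dimension enjoyed by Gaussian data is not universal. For arbitrary data, the equivalent radius is of the same order as the noise.

Third, the tolerance does not affect the leading term. The answer is the same for $\rho=0.49$ as for $\rho=e^{-\sqrt d}$.

The lower bound comes from a cubic lattice and its translate by half a diagonal. The same configuration is extremal in Magazinov's (2020) inequality between the covering radius and the second moment of a lattice. The substance of Theorem 4.1 is that no pair of sets, periodic or otherwise, is asymptotically worse. We reduce this to one dimension by revealing coordinates in random order, and then prove a sharp inequality on the circle.

For $p=\infty$, the factor $1/2$ disappears.

**Proposition 4.2.** *For $\Delta=[-\epsilon,\epsilon]^d$, we have $\epsilon(1-2\rho)^{1/d}\le r_\infty^\star\le\epsilon(1-\rho)^{1/d}$.*

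With the CIFAR-10 values $d=3072$ and $\rho=0.01$, this gives $r^\star_\infty>0.99999\,\epsilon$.

### 4.2 Perturbations drawn from a ball

**Theorem 4.3.** *Let $\Delta$ be the Euclidean ball of radius $\epsilon$. For all $d$ and $\rho\in(0,1/2)$,*

$$
r_2^\star\le\frac{\epsilon}{\sqrt2}\left(1+2\sqrt{\frac{\log(3\sqrt d/\rho)}{d}}\right).
$$

*Conversely, fix $\rho_0<1/2$. For all sufficiently large $d$ and all $\rho\le\rho_0$, we have $r_2^\star\ge0.536\,\epsilon$.*

In the lower bound, the classes are more than $1.07\,\epsilon$ apart. No perturbation of a point in one class can reach the other class, yet the two perturbed distributions are almost identical.

We do not determine the exact constant for the ball. The following proposition shows what an improved upper bound would entail.

**Proposition 4.4.** *In the setting of Theorem 4.3, every packing of $\mathbb R^d$ by equal balls has density at most $(1-2\rho)^{-2}(r_2^\star/\epsilon)^d$.*

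Thus Theorem 4.3 implies the exponent $2^{-d/2}$ of Blichfeldt (1929), and it extends his $\sqrt2$ phenomenon to two classes with no separation inside either one. A constant below $\sqrt{e/2\pi}\approx0.658$ would beat the Cohn–Elkies linear programming bound exponentially. That bound's exponent was determined only in 2026 (by OpenAI; see Vanoni et al., 2026), and an improvement was given by Zubrilina (2026). In the other direction, packings of density $2^{-d+o(d)}$ yield only the constant $1/2$, which our construction exceeds.

### 4.3 Regression

The same constant governs real-valued prediction. The $\rho$-essential supremum of the absolute loss is at most $e$ precisely when

$$
\mathbb P_\delta\big[|h(x+\delta)-f(x)|>e\big]\le\rho. \tag{4.1}
$$

**Corollary 4.5.** *Let $\Delta=[-\epsilon,\epsilon]^d$ and fix $\rho\in(0,1/2)$. Let $e^\star$ be the infimum of those $e$ for which every Euclidean $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$ admits a Borel $h$ satisfying (4.1) at all $x$. Then $e^\star=(\frac12+o(1))\,\epsilon\sqrt d$.*

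The choice $h=f$ guarantees only the constant $1/\sqrt3$, as $f(x)=\|x\|_2$ shows.

## 5 Conclusion

We measured the cost of probabilistic robustness on arbitrary data by the radius of an equivalent adversary. We found this radius asymptotically for cube noise, and within a factor $1.32$ for ball noise.

Several questions remain open, including the exact constant for the ball and the range $2<p<\infty$ for the cube. Our upper bounds establish existence and provide no efficient training method. The hard distributions in Theorems 4.1 and 4.3 have diameter much larger than the noise, so smaller constants may be possible on bounded domains.

## A Proof of Proposition 3.2

**Part 1.** Let $A,B$ be nonempty sets at distance at least $2r$, and suppose first that they are finite. The set $\{u\in L^\infty:0\le u\le1\}$ of randomized classifiers is convex and weak-$*$ compact. For priors $\mu$ on $A$ and $\nu$ on $B$,

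$$
\min_u\Big[\int(1-u)(\mu*k)+\int u\,(\nu*k)\Big]=\omega(\mu,\nu)\le\omega_p(r).
$$

By the minimax theorem, a single $u$ has error at most $\omega_p(r)$ at every point of $A\cup B$. Each such constraint is weak-$*$ closed, so compactness extends the conclusion to infinite $A,B$.

To remove the randomization, partition $\mathbb R^d$ into small congruent cubes. In each cube $K$, put $h=+1$ on a Borel subset of volume $\int_Ku$, and $h=-1$ elsewhere. The errors of $h$ and $u$ at $x$ differ by at most $|\Delta|^{-1}$ times the volume of the cubes meeting $x+\partial\Delta$. This tends to zero with the mesh, uniformly in $x$. Since $\omega_p(r)<\rho$, the sets are $\rho$-separable.

Now take any classifier $h_0$. Let $A$ and $B$ be the sets of points whose open $r$-ball is labeled entirely $+1$ or entirely $-1$, respectively. They are at distance at least $2r$. A classifier $h$ that $\rho$-separates them satisfies $\mathrm{PR}(h;\rho)\le\mathrm{AR}_p(h_0;r)$ for every $\mathfrak D$. If either set is empty, a constant $h$ suffices.

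**Part 2.** Choose admissible $\mu,\nu$ with overlap $\omega>2\rho$, and use them as equally likely classes. Then $\mathrm{AR}_p^\star(r)=0$. Every classifier has average error at least $\omega/2$ under noise, and that average is at most $\rho+\mathrm{PR}(h;\rho)$. Hence $\mathrm{PR}^\star(\rho)\ge\omega/2-\rho>0$. ∎

## B Proofs concerning the cube

### B.1 An inequality on the circle

Let $\psi(z)=z-\lfloor z\rfloor-\frac12$. In B.1 and B.2, $\|\cdot\|$ is the norm of $L^2(\mathbb R/\mathbb Z)$, and step functions are right-continuous.

**Lemma B.1.** *Let $\pi$ be a finitely supported probability measure on $\mathbb R/\mathbb Z$. Let $f$ be a nonconstant step function of mean zero whose jump at each $x$ has modulus at most $\pi(x)$. Put $H=\max f-\min f$. Then*

$$
\frac{\|f\|^2}{2H}-\|\psi*\pi\|^2\le\frac1{24}.
$$

*Proof.* The function $\Lambda(z)=z-(\psi*\pi)(z)$ is a nondecreasing step function with jump $\pi(x)$ at $x$, and $\Lambda(z+1)=\Lambda(z)+1$. By hypothesis, $|f(z)-f(z')|\le|\Lambda(z)-\Lambda(z')|$. Linear interpolation therefore gives a $1$-periodic, $1$-Lipschitz function $\gamma$ with $f=\gamma\circ\Lambda$ and with the same maximum and minimum as $f$. In particular, $H\le1/2$.

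Let $c_0=(\max f+\min f)/2$. A maximum point and a minimum point of $\gamma$ divide the circle into two arcs. On each arc, choose a point where $\gamma=c_0$. These two points are at distance at least $H/2$ from both extremal points, so the open arcs of radius $H/2$ around them are disjoint.

Let $t(z)$ be the distance on the circle from $z$ to this pair of points, and let $s(z)=|f(z)-c_0|\le H/2$. The Lipschitz property gives $s(z)\le t(z)+|z-\Lambda(z)|$, so $|\psi*\pi|\ge(s-t)_+$. Also $\|f\|\le\|s\|$, because $f$ has mean zero. The quantity to be bounded is thus at most

$$
\int_0^1\Big(\frac{s^2}{2H}-(s-t)_+^2\Big)dz .
$$

Since $2H\le1$, the integrand is nondecreasing in $s\ge0$. Replacing $s$ by $H/2$ gives

$$
\frac H8-4\int_0^{H/2}\Big(\frac H2-t\Big)^2dt=\frac H8-\frac{H^3}6 .
$$

This is increasing on $[0,1/2]$ and equals $1/24$ at $H=1/2$. ∎

### B.2 The one-dimensional estimate

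Fix an integer $n\ge3$, and put $I=[0,n)$ and $J=[1,n-1)$. For a signed measure $\sigma$ on the grid $\frac1n\mathbb Z$, define

$$
M_j^\sigma(z)=\sum_{x\in(z-1,z]}\sigma(x)\,\big(z-x-\tfrac12\big)^j,\qquad j=0,1,2 .
$$

**Lemma B.2.** *Let $\alpha,\beta$ be finite nonnegative measures on the grid such that $u=M_0^\alpha$ and $v=M_0^\beta$ restrict to probability densities on $I$. Where $u(z)v(z)>0$, let $c(z)=\mathbb E(X-X')^2$ for independent $X,X'$ drawn from $\alpha,\beta$ conditioned on $(z-1,z]$. Put $c(z)=0$ elsewhere, and set*

$$
\eta=\int_I|u-v|,\qquad b=\int_{I\setminus J}\frac{u+v}2 .
$$

*Then*

$$
\int_Ic\,\min(u,v)\le\frac14+C(b+n^2\eta).
$$

*Proof.* Since $c\le1$, the set $I\setminus J$ contributes at most $b$.

Let $\lambda$ and $\sigma$ be the restrictions of $(\alpha+\beta)/2$ and $(\alpha-\beta)/2$ to $D=[0,n-1)$. Put

$$
w=M_0^\lambda,\qquad a=M_1^\lambda,\qquad g=M_1^\sigma,\qquad m=\lambda(D).
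$$

These functions vanish outside $I$, and $m=\int w\le1$. The windows of points in $J$ lie inside $D$, so on $J$ we have $w=(u+v)/2$ and $M_0^\sigma=(u-v)/2$. We may assume $m>0$, and we read ratios as zero where $w=0$.

*Step 1: expanding the square.* On $J$,

$$
c\,uv=vM_2^\alpha+uM_2^\beta-2M_1^\alpha M_1^\beta
=2wM_2^\lambda-2M_0^\sigma M_2^\sigma+2(g^2-a^2).
$$

Moreover, $\min(u,v)\le uv/w$, $|M_2^\sigma|\le w/4$ and $\int M_2^\lambda=m/12$. Hence

$$
\int_Jc\,\min(u,v)\le\frac16+\frac\eta4+2\int_J\frac{g^2-a^2}{w}. \tag{B.1}
$$

*Step 2: $\sigma$ is nearly periodic.* The function $(u-v)/2$ is constant on grid intervals of length $1/n$. Its jump at a grid point $x\in J$ is $\sigma(x)-\sigma(x-1)$. Therefore

$$
\sum_{x\in J}|\sigma(x)-\sigma(x-1)|\le n\eta .
$$

On each residue class modulo $1$, let $\sigma_1$ be constantly equal to a value of smallest modulus that $\sigma$ takes on that class within $D$. Then $\sigma_1$ is periodic, $|\sigma_1|\le\lambda$ on $D$, and $\sum_D|\sigma-\sigma_1|\le n^2\eta$.

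The total $e$ of $\sigma_1$ over one period equals $M_0^{\sigma_1}(z)$ for every $z$. Comparing with $M_0^\sigma$ on $J$ gives $(n-2)|e|\le\eta/2+n^2\eta$. Scale down the positive or the negative part of $\sigma_1$ so that the total over a period becomes zero, and call the result $\sigma_0$. On $D$, this changes the measure by $(n-1)|e|\le4n^2\eta$. Thus

$$
|\sigma_0|\le\lambda\ \text{ on }D,\qquad \sum_D|\sigma-\sigma_0|\le5n^2\eta .
$$

The function $g_0=M_1^{\sigma_0}=\sum_{x\in[0,1)}\sigma_0(x)\psi(\cdot-x)$ is a periodic step function of mean zero, with jumps $-\sigma_0(x)$. Let $H_0=\max g_0-\min g_0$. On $J$ we have $|g|,|g_0|\le w/2$, and also

$$
w\ge\sum_{x\in[0,1)}|\sigma_0(x)|\ge2H_0 .
$$

It follows that

$$
\int_J\frac{g^2}w\le\int_J\frac{g_0^2}w+\int_J|g-g_0|\le\frac{(n-1)\|g_0\|^2}{2H_0}+3n^2\eta, \tag{B.2}
$$

where the first term on the right is zero if $g_0=0$.

*Step 3: folding onto the circle.* Let $\pi$ be the image of $\lambda/m$ modulo $1$. Summing over $j\in\mathbb Z$, we have $\sum_j w(z+j)=m$ and $\sum_j a(z+j)=m(\psi*\pi)(z)$. Cauchy–Schwarz gives $\int_I a^2/w\ge m\|\psi*\pi\|^2$. Since $|a|\le w/2$,

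$$
\int_J\frac{a^2}w\ge m\|\psi*\pi\|^2-\frac b4. \tag{B.3}
$$

Each residue class has $n-1$ points in $D$. Hence $f=(n-1)g_0/m$ has jumps of modulus at most $\pi(x)$. If $g_0\ne0$, the first term on the right of (B.2) equals $m\|f\|^2/(2H)$, with $H=\max f-\min f$. Lemma B.1 now yields

$$
\int_J\frac{g^2-a^2}{w}\le\frac1{24}+\frac b4+3n^2\eta,
$$

and this is immediate when $g_0=0$. Substituting into (B.1) finishes the proof, since $\frac16+\frac2{24}=\frac14$. ∎

### B.3 From one dimension to many

The next argument uses the random-order chain rule familiar from pinning and correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012).

**Lemma B.3.** *Let the noise be uniform on $[0,1)^d$. If finitely supported $\mu,\nu$ have overlap at least $e^{-L}$, where $L>0$, then*

$$
\operatorname{dist}_2(\operatorname{supp}\mu,\operatorname{supp}\nu)\le\sqrt d\,\Big(\frac12+C(L/d)^{1/9}\Big).
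$$

*Proof.* Put $n=\lfloor(d/L)^{1/9}\rfloor$. Positive overlap forces the distance to be at most $\sqrt d$, so we may assume $n\ge3$.

*Step 1: reduction to a grid.* Write the noise as $V+U'$, where $V$ is uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}^d$ and $U'$ is independent and uniform on $[0,\frac1n)^d$. Round the observation $X+V+U'$ down to $\frac1n\mathbb Z^d$ and add a fresh copy of $U'$. The result is $\tilde X$ plus independent uniform noise on $[0,1)^d$, where $\tilde X$ is the rounding of $X+U'$.

Processing the observation cannot decrease the overlap, and $\|\tilde X-X\|_2\le\sqrt d/n$. We may therefore assume that $\mu,\nu$ are supported on $\frac1n\mathbb Z^d$.

*Step 2: revealing coordinates.* Consider three laws for an observation $Z$:

$$
Q^\mu=\mu*k,\qquad Q^\nu=\nu*k,\qquad Q=\frac{\min(Q^\mu,Q^\nu)}{\omega(\mu,\nu)} .
$$

Both $\mathrm{KL}(Q\|Q^\mu)$ and $\mathrm{KL}(Q\|Q^\nu)$ are at most $L$.

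Independently of $Z$, draw a uniform ordering $i_1,\dots,i_d$ of the coordinates and independent uniform offsets $s_i\in\{0,\dots,n-1\}$. Let $I_i$ be the interval of the form $s_i+n\ell+[0,n)$, $\ell\in\mathbb Z$, that contains $Z_i$. Let $\mathcal F_j$ consist of the ordering, the offsets, all the intervals $I_i$, and the values $Z_{i_1},\dots,Z_{i_j}$. All expectations below are taken under $Q$.

At step $j$, let $q,u,v$ be the conditional densities of $Z_{i_j}$ given $\mathcal F_{j-1}$ under $Q,Q^\mu,Q^\nu$. By the chain rule, the sum over $j$ of $\mathbb E[\mathrm{KL}(q\|u)+\mathrm{KL}(q\|v)]$ is at most $2L$. Put $T=\lceil d/n^3\rceil$, and fix a step $j>d-T$ whose term is at most $2L/T$. For $\xi=\|q-u\|_1+\|q-v\|_1$, Pinsker's and Jensen's inequalities give

$$
\mathbb E\,\xi\le2\sqrt{2L/T}\le3n^{-3}. \tag{B.4}
$$

*Step 3: coupling the classes.* Given $\mathcal F_j$, draw $X$ and $X'$ independently from the posteriors of the clean point under the priors $\mu$ and $\nu$. These posteriors are defined $Q$-almost surely, because $Q\ll Q^\mu$ and $Q\ll Q^\nu$. Since $X\in\operatorname{supp}\mu$ and $X'\in\operatorname{supp}\nu$, it suffices to bound $\mathbb E\|X-X'\|_2^2$.

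Write $i=i_j$. Under the prior $\mu$, let $\alpha$ be the law of $X_i$ given everything in $\mathcal F_{j-1}$ except $I_i$. The noise in coordinate $i$ is independent of that information and of the clean point. Consequently:

- the density $u$ is proportional to $M_0^\alpha$ on $I_i$;
- the law of $X_i$ given $\mathcal F_j$ is $\alpha$ conditioned on $(Z_i-1,Z_i]$.

The same holds for $\nu$, with a measure $\beta$. After rescaling $\alpha,\beta$ and translating $I_i$ by an integer, Lemma B.2 applies.

In that lemma, $\eta\le\xi$ and $b\le\xi+\int_{I\setminus J}q$. The offset $s_i$ is independent of $Z$, so $\mathbb E\int_{I\setminus J}q=2/n$. Using $c\le1$ and (B.4),

$$
\mathbb E(X_i-X_i')^2=\mathbb E\int cq\le\mathbb E\int c\min(u,v)+\mathbb E\,\xi\le\frac14+\frac Cn .
$$

The two posteriors depend on the ordering only through $S=\{i_1,\dots,i_j\}$, and $i_j$ is uniform in $S$ given $S$, $Z$ and the offsets. The coordinates in $S$ therefore contribute at most $j(\frac14+\frac Cn)$ in expectation.

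There are at most $d/n^3$ coordinates outside $S$. In each of them, both points lie in $I_l-[0,1)$, so they differ by at most $n+1$. Altogether, $\mathbb E\|X-X'\|_2^2\le d(\frac14+\frac Cn)$. ∎

### B.4 Proof of Theorem 4.1

Rescale Lemma B.3 by $2\epsilon$ and take $L=\log(2/\rho)\le2\log(1/\rho)$. For $p\le2$, we have $\|x\|_p\le d^{1/p-1/2}\|x\|_2$. So any pair with overlap at least $\rho/2$ has supports within $\ell_p$ distance $\epsilon d^{1/p}(1+C(L/d)^{1/9})$. If $2r$ exceeds this number, then $\omega_p(r)\le\rho/2$. Proposition 3.2(1) gives the upper bound.

For the lower bound, let $\mu$ be uniform on $2\epsilon\{1,\dots,N\}^d$, and let $\nu$ be its translate by $(\epsilon,\dots,\epsilon)$. The supports are at $\ell_p$ distance $\epsilon d^{1/p}$. The perturbed laws are uniform on two cubes, with overlap $(1-\frac1{2N})^d$. This tends to $1$ as $N\to\infty$, so Proposition 3.2(2) applies. ∎

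### B.5 Proof of Proposition 4.2

The upper bound is (2.1). For the lower bound, take $r<\epsilon$, and let $\mu,\nu$ be uniform on the even and odd vertices of $\{0,2r\}^d$. If $k_1$ is the uniform density on $[-\epsilon,\epsilon]$, then

$$
\tfrac12\big((\mu-\nu)*k\big)(z)=\prod_{i=1}^d\frac{k_1(z_i)-k_1(z_i-2r)}2 .
$$

Each factor has $L^1$ norm $r/\epsilon$, so the overlap is $1-(r/\epsilon)^d$. This exceeds $2\rho$ whenever $r<\epsilon(1-2\rho)^{1/d}$. ∎

## C Proofs concerning the ball

Let $\gamma_t$ be the density of $\mathcal N(0,tI_d)$. For $t=\epsilon^2/d$, the maximum of $k/\gamma_t$ is $(2e/d)^{d/2}\Gamma(d/2+1)$. Stirling's bound therefore gives

$$
k\le3\sqrt d\;\gamma_{\epsilon^2/d}. \tag{C.1}
$$

### C.1 The upper bound in Theorem 4.3

**Lemma C.1.** *Let $\mu,\nu$ be finitely supported, with supports at Euclidean distance at least $R$. If $\zeta=R^2/(2dt)\ge1$, then*

$$
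\int\sqrt{(\mu*\gamma_t)(\nu*\gamma_t)}\le\exp\Big(-\frac d4(\zeta-1-\log\zeta)\Big).
$$

*Proof.* Write $\mu*\gamma_t=e^U$ and $\nu*\gamma_t=e^V$. Put $W=e^{(U+V)/2}$ and $B(t)=\int W$, and let $\nabla^2$ denote the Laplacian. Since the mixtures are finite, Gaussian decay justifies the differentiations and integrations by parts below. First,

$$
\int W\,\nabla^2(U+V)=-\frac12\int W\,|\nabla U+\nabla V|^2\le0. \tag{C.2}
$$

The heat equation gives $\partial_tU=\frac12(\nabla^2U+|\nabla U|^2)$, and likewise for $V$. Combining this with (C.2),

$$
B'(t)=\frac18\int W\,|\nabla U-\nabla V|^2 .
$$

By Tweedie's formulas, the posterior under $\mu$ given an observation $z$ has mean $z+t\nabla U(z)$ and total variance $td+t^2\nabla^2U(z)$. The same holds for $\nu$ with $V$. Independent draws from the two posteriors are at least $R$ apart, so at every $z$,

$$
R^2\le t^2|\nabla U-\nabla V|^2+2td+t^2\nabla^2(U+V).
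$$

Integrating against $W$ and using (C.2) yields

$$
(\log B)'(t)\ge\frac{R^2-2td}{8t^2}\qquad\text{for all }t>0 .
$$

Integrate from $t$ to $R^2/(2d)$, and use $B\le1$ at the upper endpoint. ∎

Now take $r=\epsilon(1+s)/\sqrt2$ with $s>0$, and put $R=2r$ and $t=\epsilon^2/d$. Then $\zeta=(1+s)^2$ and $\zeta-1-\log\zeta\ge s^2$. By (C.1) and Lemma C.1,

$$
\omega_2(r)\le3\sqrt d\,e^{-ds^2/4}.
$$

Proposition 3.2(1) gives the stated bound. ∎

### C.2 The lower bound in Theorem 4.3

Scale so that $\epsilon=\sqrt d$. Each class will lie in a union of cosets $2c+4\mathbb Z^d$ with $c\in\{0,1\}^d$. This is Construction A (Leech and Sloane, 1971), which we combine with soft covering (Wyner, 1975; Han and Verdú, 1993). Unlike in a packing, nearby points within a coset do no harm.

*Step 1: one coordinate carries little information.* Work on $\mathbb R/4\mathbb Z$, with densities relative to the uniform probability measure. For a bit $c$, the law of $2c+\mathcal N(0,1)$ has density $E+(-1)^cO$, where $\tau=e^{-\pi^2/8}$ and

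$$
E(z)=1+2\sum_{j\ge2\text{ even}}\tau^{j^2}\cos\frac{\pi jz}2,\qquad
O(z)=2\sum_{j\ge1\text{ odd}}\tau^{j^2}\cos\frac{\pi jz}2 .
$$

Since $\tau=0.29121\ldots$, we have $E>0.9856$, $|O|<0.5825$ and $\int O^2<0.16962$. In particular, $|O/E|<0.6$. Define

$$
\phi(s)=\frac{(1+s)\log(1+s)+(1-s)\log(1-s)}2=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)} .
$$

The ratio $\phi(s)/s^2$ increases with $|s|$, and $\phi(0.6)/0.36<0.5355$. The mutual information between a uniform bit and its observation therefore satisfies

$$
\int E\,\phi(O/E)\le0.5355\cdot\frac{0.16962}{0.9856}<0.0922. \tag{C.3}
$$

*Step 2: soft covering.* On $(\mathbb R/4\mathbb Z)^d$, let $F_c$ and $G_c$ be the densities of $2c$ plus ball noise and standard Gaussian noise, respectively. Let $F,G$ be their averages over uniform $c\in\{0,1\}^d$.

Under Gaussian noise, $\log(G_c(Z)/G(Z))$ is a sum of $d$ bounded i.i.d. terms whose mean is the left side of (C.3). By Hoeffding's inequality, it exceeds $0.0923\,d$ with exponentially small probability. By (C.1), the same is true under ball noise.

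Also, $F_c\le3\sqrt d\,G_c$, and under ball noise $\mathbb P[F(Z)<G(Z)/d]\le1/d$. Hence, with probability $1-o(1)$ under ball noise,

$$
F_c(Z)/F(Z)\le\Theta:=3d^{3/2}e^{0.0923d}.
$$

Draw $M=\lceil e^{0.0925d}\rceil$ independent uniform words $c_1,\dots,c_M$. At each point, the truncated density $F_c\mathbf 1\{F_c\le\Theta F\}$ has variance at most $\Theta F^2$. Treating it and the remainder separately gives

$$
\mathbb E\Big\|\frac1M\sum_{j}F_{c_j}-F\Big\|_1\le\sqrt{\Theta/M}+2\,\mathbb P[F_c(Z)>\Theta F(Z)]=o(1).
$$

*Step 3: separating the classes.* Draw two such lists independently. We have

$$
\phi(0.425)\ge\frac{0.425^2}2+\frac{0.425^4}{12}>0.093 .
$$

By Chernoff's bound, two independent words are within Hamming distance $0.2875\,d$ with probability at most $e^{-0.093d}$. Delete from the first list every word that is this close to a word of the second. The expected fraction deleted is at most $Me^{-0.093d}=o(1)$. Thus there exist two lists at Hamming distance at least $0.2875\,d$ whose perturbed laws on the torus have overlap $1-o(1)$.

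Let $\mu$ and $\nu$ be the laws of $2c+4\ell$, where $c$ is uniform on the respective list and $\ell$ is independent and uniform on $\{1,\dots,N\}^d$. The noise is bounded. So, outside a boundary layer of fixed width, each perturbed density on $[0,4N]^d$ is $(4N)^{-d}$ times the periodic extension of its torus density. As $N\to\infty$, the overlap $\omega(\mu,\nu)$ therefore tends to the overlap on the torus.

The supports are at distance at least $2\sqrt{0.2875\,d}=\sqrt{1.15}\,\epsilon>1.072\,\epsilon$. Hence $\omega_2(0.536\,\epsilon)\to1$, and Proposition 3.2(2) completes the proof. ∎

### C.3 Proof of Proposition 4.4

Fix $r>r_2^\star$. Let $x_1,\dots,x_N$ be the centers, inside a cube of side $\ell$, of a packing by balls of radius $r$. For any signs $s_i$, the uniform distribution on the pairs $(x_i,s_i)$ has $\mathrm{AR}_2^\star(r)=0$, and hence $\mathrm{PR}^\star(\rho)=0$. The risk takes finitely many values, so some $h$ attains zero. Therefore

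$$
(1-2\rho)N\le\int h\sum_i s_i\,k(\cdot-x_i)\le\Big\|\sum_i s_i\,k(\cdot-x_i)\Big\|_1 .
$$

The sum is supported in a cube of side $\ell+2\epsilon$. For independent uniform signs, its expected squared $L^2$ norm is $N/|\Delta|$. Averaging over the signs and applying Cauchy–Schwarz gives

$$
\frac{N|\Delta|}{(\ell+2\epsilon)^d}\le(1-2\rho)^{-2}.
$$

Each packed ball has volume $(r/\epsilon)^d|\Delta|$. Let $\ell\to\infty$, and then let $r\downarrow r_2^\star$. ∎

## D Proof of Corollary 4.5

Put $D=\epsilon\sqrt d$. By B.4, there are sets $A,B$ at Euclidean distance $D$ that are not $\rho$-separable. Take $f=\operatorname{dist}_2(\cdot,A)$. If (4.1) held everywhere with $e<D/2$, then thresholding $h$ at $D/2$ would $\rho$-separate them. Hence $e^\star\ge D/2$.

For the upper bound, put $\rho'=\rho/(8d+1)$. By B.4 and Proposition 3.2(1), there is $r=(\frac12+o(1))D$ such that any two sets at distance at least $2r$ are $\rho'$-separable. We may assume $r\le D$.

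For each level $a\in(D/d)\mathbb Z$, choose a classifier $h_a$ that $\rho'$-separates $\{f\ge a+r\}$, labeled $+1$, from $\{f\le a-r\}$. Define $h(z)$ to be the largest level $a$ with $|a-f(z)|\le3D$ and $h_a(z)=+1$. If there is none, put $h(z)=f(z)$.

Fix $x$ and let $z=x+\delta$, so that $|f(z)-f(x)|\le D$. The levels consulted include all those within $2D$ of $f(x)$, and they lie among the at most $8d+1$ levels within $4D$ of $f(x)$. By a union bound, with probability at least $1-\rho$, every consulted level $a\le f(x)-r$ returns $+1$ and every consulted level $a\ge f(x)+r$ returns $-1$. On this event,

$$
|h(z)-f(x)|\le r+D/d=\big(\tfrac12+o(1)\big)D. \qquad ∎
$$
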